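# The Exact Rate of Langevin Sampling with a Lipschitz Denoising Auto-Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Block, Mroueh and Rakhlin analyzed a generative model that fits a Denoising Auto-Encoder (DAE) to one noisy copy of each of $n$ data points and runs Langevin dynamics with the resulting score. We determine the rate of this method for their nonparametric example, the class of Lipschitz vector fields. In dimension $d\ge3$, for every smooth dissipative target, the expected Wasserstein-1 error at the best noise level is $n^{-2/(3d)}$, up to a logarithmic factor. This is far faster than their bound, but polynomially slower than returning a random training point, even for Gaussian data. The cause is a systematic bias. The DAE gives up part of the slope of the score in order to fit the noise, and the sampler runs at too high a temperature.

## 1 Introduction

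Score-based generative models learn the gradient of a log-density by denoising, and then sample by simulating a diffusion [Vin11, SE19]. Block, Mroueh and Rakhlin [BMR20] gave a finite-sample analysis of the simplest such model. A DAE is fitted by empirical risk minimization at noise level $\sigma$, and the score estimate $\widehat f$ read off from it drives a Langevin diffusion. Their sampling theorem needs $\widehat f$ to be Lipschitz, and their explicit nonparametric example is the class of all Lipschitz functions. They leave the tightness of their bounds open.

Formally, let $p$ be the data density and let $\pi$ be the invariant law of
$$dW(t)=\widehat f(W(t))\,dt+\sqrt2\,d\mathsf B_t,$$
with the drift modified far from the origin to make it confining. This is the output of the algorithm once the discretization and mixing errors have been sent to zero. For fixed $d\geq 3$, small $\sigma$ and large $n$, we prove
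$$c\Big(\sigma^2+\min\Big\{1,\frac{n^{-1/d}}{\sigma}\Big\}\Big)\ \le\ \mathbb E\,\mathcal W_1(\pi,p)\ \le\ C\Big(\sigma^2+\frac{n^{-1/d}}{\sigma}\log^2n\Big).$$
Our contributions are the following.

- We show that the error is at least $cn^{-2/(3d)}$, whatever the noise level. The bound holds for each individual target, for each fixed Lipschitz constant larger than that of the true score, and for each empirical minimizer. It also holds in $\mathcal W_2$, the metric of [BMR20]. The empirical measure has $\mathcal W_1$ error $O(n^{-1/d})$ [Dud69], so the trained model is farther from $p$ than its training set.

- We identify the mechanism. The fitted score is shrunk by an amount of order $n^{-1/d}/\sigma$, however much room the Lipschitz constraint leaves. This bias has the same sign as the smoothing bias, so the two cannot cancel.

- We prove the matching upper bound by measuring the score error in a weak norm. The proof also covers several noisy copies of each data point, which give a better rate.

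The bound of [BMR20] depends on the $L^2$ score error $\varepsilon$ through $\varepsilon^{1/(4d)}$, and they state $\varepsilon^2=\widetilde O(\sigma^{-4}n^{-2/d})$ for the Lipschitz class. The resulting exponent of $n$ is at best of order $1/d^2$. Lee, Lu and Tan [LLT22] obtain a dimension-free power of $\varepsilon$ from a warm start. Even a bound of the form $\sigma^2+\varepsilon$ would turn the stated estimate into only $n^{-1/(2d)}$. In the other direction, Cao, Chen, Sridharan and Wu [CCSW26] design accurate Lipschitz estimates on which Langevin dynamics fails in high dimension. Our lower bound concerns the estimate that training produces. Models that use all noise levels can be nearly minimax optimal [OAS23], and Kwon, Kim, Ohn and Chae [KKOC25] conjecture that noiseless score matching followed by Langevin sampling cannot be.

The closest statistical work shows that least squares over large classes can be suboptimal, and that bias is the reason [BM93, KGGS24, KPR23]. Two recent preprints give lower bounds for scalar Lipschitz regression, in squared loss [RB26] and in the supremum norm [SN26]. Such bounds do not limit a sampler, because a diffusion averages out oscillating errors. We need a bias in one prescribed smooth direction, at every target. The growth of the denoising noise like $1/\sigma$ is well known [WCL+20].

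## 2 Notation and Preliminaries

Throughout, $d\ge3$ and $B_r$ is the closed ball of radius $r$ about the origin. Let $p_\sigma$ be the density of $Y=X+\sigma\xi$, where $X\sim p$ and $\xi$ is an independent standard Gaussian. We write $s=\nabla\log p$ and $s_\sigma=\nabla\log p_\sigma$.

**Assumption 1.** The density $p$ is positive and $C^3$. Its score is $L_0$-Lipschitz, and $\langle s(x),x\rangle\le b-m|x|^2$ for some $m,b>0$.

We fix $L>L_0$ and let $\mathcal F$ be the class of all $L$-Lipschitz maps $\mathbb R^d\to\mathbb R^d$. Constants $c,C$ never depend on $n$, $\sigma$ or the number $K$ below. They may depend on $p$ in the lower bound only.

**Definition 1.** Let $X_1,\dots,X_n\sim p$ be independent, and form $K$ independent noisy copies $Y_{ik}=X_i+\sigma\xi_{ik}$ of each. Let $P_n$ denote the average over these $nK$ pairs. The DAE is $x\mapsto x+\sigma^2\widehat f(x)$, where $\widehat f$ is any measurable choice of
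$$\widehat f\in\operatorname*{argmin}_{f\in\mathcal F}\ P_n\,|Y+\sigma^2f(Y)-X|^2 .$$

The estimator of [BMR20] has $K=1$. We impose the Lipschitz constraint on the score estimate, as their sampling theorem requires. We omit their bound on the coordinates, which grows with $n$. Put
$$h=\begin{cases}n^{-1/d},&K=1,\\ (nK)^{-1/d}+n^{-1/2}\sigma^{1-d/2},&K\ge2,\end{cases}\qquad w=\frac h\sigma,\qquad \bar w=\min\{w,1\}.$$

Write $\langle u,v\rangle_n=P_n\langle u,v\rangle$, with norm $\|\cdot\|_n$, and $\bar\nu=P_n\nu$ for a noise vector $\nu$. Let $Z=(X-Y)/\sigma^2-s_\sigma(Y)$ and $q=\widehat f-s_\sigma$. On the sample, $\widehat f$ is the projection of $s_\sigma+Z$ onto a closed convex set that is invariant under adding constants. Hence
$$\langle q-Z,\ f-\widehat f\rangle_n\ge0\quad\text{for all } f\in\mathcal F,\qquad\text{and}\qquad P_nq=\bar Z. \tag{1}$$

**Lemma 2.** *There are $\sigma_0\in(0,1]$ and $L_1<L$ such that the following hold for $\sigma\le\sigma_0$.*

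*(a) The score $s_\sigma$ is $L_1$-Lipschitz, $|s_\sigma(0)|\le C$, and $\langle s_\sigma(x),x\rangle\le b+1-\frac m2|x|^2$. Also $ce^{-C|x|^2}\le p_\sigma(x)\le Ce^{-c|x|^2}$.*

*(b) $\mathcal W_1(p,p_\sigma)\le C\sigma^2$.*

*(c) $\mathbb E[Z|Y]=0$ and $\mathbb E[|Z|^2|Y]\le2d/\sigma^2$. On an enlarged probability space $Z=\zeta+Z'$, where $\zeta\sim N(0,\sigma^{-2}I_d)$ is independent of $Y$ and $\mathbb E[|Z'|^2|Y]\le C\sigma^2$.*

From now on $\sigma\le\sigma_0$. In [BMR20] the estimate is assumed to be dissipative. A minimizer need not be, so we allow it to be changed outside a ball.

**Definition 3.** A *sampler of radius $R_0$* is an invariant probability measure of a non-explosive diffusion $dW=F(W)dt+\sqrt2\,d\mathsf B$ whose drift is locally Lipschitz and equals $\widehat f$ on $B_{R_0}$. It is chosen measurably.

The upper bound uses one particular drift. Let $\lambda=4L^2/m$. Expanding the square and using Lemma 2(a), we find a constant $b_1$ with
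$$|s_\sigma(x)+\lambda x|\le(\lambda-m/4)|x|+b_1-1 .$$
Let $\Pi_x$ be the projection onto the ball with centre $-\lambda x$ and radius $(\lambda-m/4)|x|+b_1$. Put $\omega_0(x)=\min\{1,(R_0+1-|x|)_+\}$ and
$$F(x)=\omega_0(x)\widehat f(x)+(1-\omega_0(x))\,\Pi_x\widehat f(x).$$
This field is Lipschitz, and it satisfies
$$|F-\widehat f|\le(|q|-1)_+\le|q|^2,\qquad \langle F(x),x\rangle\le b_1|x|-\tfrac m4|x|^2\ \text{ outside }B_{R_0+1}. \tag{2}$$
Its unique invariant law $\widehat\pi$ is the *confined sampler*.

Finally, we need two empirical processes. Let $\mathcal V$ be the class of locally Lipschitz real functions with $|v|+|\nabla v|\le(1+|x|)^2$. Define
$$D=\sup_{v\in\mathcal V}\Big|P_nv(Y)-\int v\,p_\sigma\Big|,\qquad S(\nu)=\sup_{|u(0)|+\operatorname{Lip}(u)\le1}\langle\nu,u\rangle_n .$$
Note that $|\bar\nu|\le S(\nu)$.

**Lemma 4.** *We have $\mathbb ED\le Ch$. Let $\nu$ be a function of $X$, $\xi$ and independent auxiliary randomness, with $\mathbb E[\nu|Y]=0$ and $\mathbb E[|\nu|^2|Y]\le a^2$. Then, for $R\ge0$,*
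$$\mathbb E\,S(\nu\mathbf 1_{|Y|\ge R})\le Ca\,e^{-cR^2}h .$$

Lemmas 2 and 4 use standard tools and are proved in Appendix A.

## 3 Estimating the Score

We first show that the usual bound on the *squared* $L^2$ error also bounds the error itself, when it is tested against a Lipschitz field.

**Proposition 5.** *Let $\Xi=S(Z)+D$, so that $\mathbb E\,\Xi\le Cw$. On the event $\{\Xi\le1\}$ we have $|q(0)|\le C$ and, for every Lipschitz field $u$,*
$$\int|q|^2p_\sigma\le C\Xi,\qquad\Big|\int\langle q,u\rangle\,p_\sigma\Big|\le C\Xi\,\big(|u(0)|+\operatorname{Lip}(u)\big).$$

*Proof.* On this event $P_n|Y|\le C$ and $|P_nq|=|\bar Z|\le1$. As $q$ is $2L$-Lipschitz, $|q(0)|\le C$. By homogeneity, assume $|u(0)|+\operatorname{Lip}(u)\le L-L_1$. Then $s_\sigma\pm u\in\mathcal F$, and (1) gives
$$\|q\|_n^2\mp\langle q,u\rangle_n\le\langle Z,q\mp u\rangle_n\le CS(Z).$$
The functions $|q|^2$ and $\langle q,u\rangle$ lie in $C\mathcal V$, so replacing $P_n$ by $p_\sigma$ costs at most $CD$. ∎

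For the rest of this section $K=1$, and we show that an error of order $w$ does occur. The sample points are about $h$ apart and the noise has size $1/\sigma$. A Lipschitz field can therefore lower the loss by order $w$ by oscillating at scale $h$. We will prove that a field which follows the true score gains less in this way than a flat one.

Let $\mathbb E_Y$ denote expectation given the design $Y_1,\dots,Y_n$. Fix $R\ge1$, to be chosen later. Call the design *regular* if
$$D\le C_1h,\qquad\mathbb E_YS(\zeta)\le C_1w,\qquad\mathbb E_YS(Z')\le C_1h,\qquad\mathbb E_YS(\zeta\mathbf 1_{|Y|\ge R})\le C_1e^{-cR^2}w,$$
and if its points have a spanning tree of total length at most $C_1nh$. The shortest spanning tree has expected length at most $Cnh$ (Appendix A). By Lemma 4 and Markov's inequality, there is a $C_1$ independent of $R$ for which the design is regular with probability at least $1/2$. On a regular design $P_n|Y|\le C$, so
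$$|\langle\nu-\bar\nu,u\rangle_n|\le C\,S(\nu)\operatorname{Lip}(u). \tag{3}$$

For $t\in\mathcal F$, we measure the gain from fitting a noise $\nu$ near $t$ by an offset supremum, as in [Cha14, LRS15]:
$$\Gamma_\nu(t)=\max_{f\in\mathcal F}\Big\{\langle\nu-\bar\nu,f-t\rangle_n-\tfrac12\|f-t\|_n^2\Big\}=\tfrac12\|\nu-\bar\nu\|_n^2-\tfrac12\operatorname{dist}_n^2(t+\nu-\bar\nu,\mathcal F).$$
A maximizer satisfies $P_nf=P_nt$. The function $\Gamma_\nu$ is concave, and $\Gamma_\nu(-t)=\Gamma_{-\nu}(t)$.

The next lemma says that the noise can still be fitted after the design is moved by a Lipschitz map close to the score. The map is allowed to depend on the noise.

**Lemma 6.** *There are $\delta,c_2>0$ such that the following holds on a regular design, for large $n$, with conditional probability at least $1-e^{-n}$. For every $g\in\mathcal F$ with $\|g-s_\sigma\|_n\le\delta$, there is a $1$-Lipschitz $\phi:\mathbb R^d\to\mathbb R^d$ with $|\phi|\le h$ and $\langle\zeta,\phi\circ g\rangle_n\ge c_2w$.*

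The proof is in Appendix B. A degree argument shows that the points $g(Y_i)$ occupy $cn$ cells of a grid of side $h$. A counting argument shows that $g$ cannot make the noise cancel in most of these cells.

**Proposition 7.** *There is $c_1>0$, independent of $R$, such that on a regular design and for large $n$,*
$$\mathbb E_Y\Gamma_\zeta(0)\ge\mathbb E_Y\Gamma_\zeta(s_\sigma)+c_1\bar w .$$

*Proof.* Let $f_\pm$ attain $\Gamma_\zeta(\pm s_\sigma)$, and put $f=(f_++f_-)/2$ and $g=(f_+-f_-)/2$. Let $J(v)=\langle\zeta-\bar\zeta,v\rangle_n-\frac12\|v\|_n^2$. The parallelogram law gives both
$$|f(x)-f(y)|^2+|g(x)-g(y)|^2\le L^2|x-y|^2 \tag{4}$$
and
$$\tfrac12\big(\Gamma_\zeta(s_\sigma)+\Gamma_\zeta(-s_\sigma)\big)=J(f)-\tfrac12\|g-s_\sigma\|_n^2 .$$
Since $f\in\mathcal F$, the gap $G=\Gamma_\zeta(0)-\frac12(\Gamma_\zeta(s_\sigma)+\Gamma_\zeta(-s_\sigma))$ is at least $\frac12\|g-s_\sigma\|_n^2\ge0$. By the symmetry of $\zeta$, the claim is that $\mathbb E_YG\ge c_1\bar w$.

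With conditional probability at least $1/2$, the conclusion of Lemma 6 holds, $S(\zeta)\le4C_1w$, and $h|\bar\zeta|\le c_2w/2$. We work on this event. If $\|g-s_\sigma\|_n>\delta$, then $G\ge\delta^2/2$. Otherwise, take $\phi$ from Lemma 6 and, for $\alpha\in(0,1)$, set
$$\widetilde f=\sqrt{1-\alpha^2}\,f+\alpha\,\phi\circ g .$$
By Cauchy–Schwarz and (4), $\widetilde f\in\mathcal F$. Cauchy–Schwarz also gives $\|\widetilde f\|_n^2\le\|f\|_n^2+h^2$. Using (3), we obtain
$$G\ge J(\widetilde f)-J(f)\ge\tfrac12\alpha c_2w-C\alpha^2w-\tfrac12h^2 .$$
The gain is linear in $\alpha$ and the cost is quadratic. Since $h\le w$, a small constant $\alpha$ gives $G\ge cw$ for large $n$. ∎

Concavity turns this gap into a bias. To make the bias independent of the tails, we use a compactly supported test function. Let $U=\log(\max p_\sigma/p_\sigma)\ge0$. Since $\nabla U=-s_\sigma$ is $L_1$-Lipschitz, $|s_\sigma|^2\le2L_1U$. Given $H\geq 1$, choose a smooth compactly supported $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,H]$ and $|\chi'(u)|\le(L-L_1)/(2L_1u)$. Define
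$$\psi(x)=-\int_{U(x)}^\infty\chi(u)\,du,\qquad\text{so that}\qquad\nabla\psi=-\chi(U)\,s_\sigma .$$
By Lemma 2(a), the support of $\psi$ lies in a ball that does not depend on $\sigma$.

**Proposition 8.** *For a suitable $R$ and every sufficiently large $H$, on a regular design and for large $n$,*
$$\mathbb E_Y\langle q,\nabla\psi\rangle_n\ge\tfrac12c_1\bar w-Ch .$$

Thus the error points against the score, on average. The proof, in Appendix B, compares $s_\sigma$ with the flattened field $s_\sigma+\nabla\psi$.

## 4 The Langevin Process: Matching Lower and Upper Bounds

**Theorem 9.** *Let $K=1$ and let $p$ satisfy Assumption 1. There are $R_0,\sigma_1,c,n_0>0$, depending on $p$ and $L$, with the following property. For $n\ge n_0$ and $0<\sigma\le\sigma_1$, every sampler $\pi$ of radius $R_0$ satisfies*
$$\mathbb E\,\mathcal W_1(\pi,p)\ge c\,(\sigma^2+\bar w)\ge c\,n^{-2/(3d)} .$$

**Theorem 10.** *Let $p$ satisfy Assumption 1. For $K\ge1$, $n\ge2$, $R_0\ge1$ and $0<\sigma\le\sigma_0$, the confined sampler satisfies*
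$$\mathbb E\,\mathcal W_1(\widehat\pi,p_\sigma)\le Cw\log^2n,\qquad\mathbb E\,\mathcal W_1(\widehat\pi,p)\le C(\sigma^2+w\log^2n),$$
*where $C$ depends only on $d,L_0,L,m,b$ and $R_0$.*

**Corollary 11.** *For $K=1$, any sufficiently large fixed $R_0$, and all large $n$,*
$$c\,n^{-2/(3d)}\le\inf_{0<\sigma\le\sigma_0}\mathbb E\,\mathcal W_1(\widehat\pi,p)\le C\,n^{-2/(3d)}\log^{4/3}n .$$

*Proof.* For the upper bound take $\sigma^3=n^{-1/d}\log^2n$. Theorem 9 gives the lower bound for $\sigma\le\sigma_1$. On $[\sigma_1,\sigma_0]$ the continuous positive function $\mathcal W_1(p,p_\sigma)$ is bounded below, while $\mathbb E\,\mathcal W_1(\widehat\pi,p_\sigma)\to0$ uniformly. ∎

**Remark.** Theorem 9 is not a worst-case statement. It applies to $N(0,I_d)$ and any fixed $L>1$. There the regression function is linear and lies well inside the class.

Both proofs use the generator $\mathcal L_f\psi=\Delta\psi+\langle f,\nabla\psi\rangle$, as in Stein's method for diffusions [GDVM19].

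### 4.1 The Sampler Is Too Hot

Let $T(f)=\int\mathcal L_f\psi\;p$, with $\psi$ as in Section 3. Up to the cutoff, this compares the divergence and the strength of the restoring force, as the configurational temperature does in molecular dynamics [Rug97]. A positive value means that the drift $f$ is too weak to hold $p$ in equilibrium. Smoothing already has this effect.

**Lemma 12.** *For every sufficiently large $H$ there is $\sigma_1>0$ such that, for $\sigma\le\sigma_1$,*
$$T(s_\sigma)\ge c\sigma^2,\qquad\|\psi\|_{C^3}\le C,\qquad|p-p_\sigma|\le C\sigma^2p_\sigma\ \text{ on the support of }\psi .$$

The proof is a Taylor expansion and is given in Appendix C.

*Proof of Theorem 9.* Fix $R$ and $H$ so that Proposition 8 and Lemma 12 apply. Choose $R_0>\sqrt{b/m}$ so that $B_{R_0}$ contains the support of $\psi$. Since $\mathcal W_1\ge0$, it suffices to bound $\mathbb E_Y\mathcal W_1(\pi,p)$ from below on regular designs.

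Put $q_0=q-\bar Z$. This field is $2L$-Lipschitz with $P_nq_0=0$, so $|q_0(x)|\le C(1+|x|)$. Taking $f=s_\sigma+\bar Z$ in (1) and using (3), we get $\|q_0\|_n^2\le CS(Z)$. Therefore $\mathbb E_Y\int|q_0|p_\sigma\le C\sqrt{\bar w}+Ch$.

Since $\mathbb E_Y\bar Z=0$,
$$\mathbb E_YT(\widehat f)=T(s_\sigma)+\mathbb E_Y\int\langle q_0,\nabla\psi\rangle\,p .$$
In the last integral, replacing $p$ by $p_\sigma$ costs at most $C\sigma^2\int|q_0|p_\sigma$. Replacing $p_\sigma$ by $P_n$ costs at most $CD$. Proposition 8 and Lemma 12 now give
$$\mathbb E_YT(\widehat f)\ge c\sigma^2+\tfrac12c_1\bar w-Ch-C\sigma^2\sqrt{\bar w}.$$
Because $\sigma\bar w\le h$, either $\sigma^2\le h$ or $\bar w\le\sqrt h$. Hence $\sigma^2\sqrt{\bar w}\le h+h^{1/4}\sigma^2$. Also $\sigma^2+\bar w\ge h^{2/3}$. For large $n$ it follows that
$$\mathbb E_YT(\widehat f)\ge c(\sigma^2+\bar w). \tag{5}$$

Invariance gives $\int\mathcal L_{\widehat f}\psi\,d\pi=0$. The function $\mathcal L_{\widehat f}\psi$ has supremum norm and Lipschitz constant at most $C(1+|\bar Z|)$. Thus, for any $M\ge1$,
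$$T(\widehat f)\le C(1+|\bar Z|)\min\{\mathcal W_1(\pi,p),1\}\le CM\,\mathcal W_1(\pi,p)+C|\bar Z|^2/M .$$
If $\sigma\ge n^{-1/2}$, then $\mathbb E_Y|\bar Z|^2\le2d/(n\sigma^2)\le2d\bar w$. Taking $M$ to be a large constant and using (5) proves the theorem in this case.

Suppose that $\sigma<n^{-1/2}$. As $p$ is not constant on $B_{R_0}$, there is a smooth $\psi_1$ supported in this ball with $v=\int\nabla\psi_1\,p\ne0$. For a constant $C_2$, the same reasoning gives
$$\langle\bar Z,v\rangle-C_2\le\int\mathcal L_{\widehat f}\psi_1\,p\le C(1+|\bar Z|)\,\mathcal W_1(\pi,p).$$
Now $\bar\zeta$ is a centred isotropic Gaussian with variance at least one, and $\mathbb E_Y|\bar Z'|^2\le C/n$. So the event $\langle\bar Z,v\rangle\ge C_2+1+|v||\bar Z|/2$ has conditional probability at least $c$. On this event $\mathcal W_1(\pi,p)\ge c$. ∎

### 4.2 From Weak Accuracy to Sampling

We use the following standard estimate for the Poisson equation (compare [PV01]). Appendix C explains why its constant is uniform.

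**Lemma 13.** *Let $F$ be $\Lambda$-Lipschitz, with $|F(0)|\le\Lambda$ and $\langle F(x),x\rangle\le\Lambda-|x|^2/\Lambda$, and let $\pi$ be its invariant law. For each $1$-Lipschitz $\varphi$ there is $\Psi\in C^2$ with*
$$\mathcal L_F\Psi=\varphi-\int\varphi\,d\pi,\qquad|\Psi|+|\nabla\Psi|+|\nabla^2\Psi|\le C(d,\Lambda)(1+|x|)^4 .$$

*Proof of Theorem 10.* By (2), the function $\ell(x)=(|x|-R_0-1)_+^3$ satisfies $\mathcal L_F\ell\le C-|x|$, whatever $\widehat f$ is. Hence $\int|x|\,d\widehat\pi\le C$ always. The event $\{\Xi>1\}$ has probability at most $Cw$, so it contributes at most $Cw$.

On $\{\Xi\le1\}$ we have $|\widehat f(0)|\le C$, and Lemma 13 applies with a constant $\Lambda$. Integration by parts gives $\int\mathcal L_{s_\sigma}\Psi\,p_\sigma=0$, and so
$$\int\varphi\,p_\sigma-\int\varphi\,d\widehat\pi=\int\langle F-s_\sigma,\nabla\Psi\rangle\,p_\sigma .$$
Let $u$ be $\nabla\Psi$ multiplied by a $1$-Lipschitz cutoff at radius $C\sqrt{\log n}$. Then $\|u\|_\infty+\operatorname{Lip}(u)\le C\log^2n$. By the Gaussian tails of $p_\sigma$, replacing $\nabla\Psi$ by $u$ costs at most $C/n\le Cw$. By (2) and Proposition 5,
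$$\Big|\int\langle F-s_\sigma,u\rangle p_\sigma\Big|\le\Big|\int\langle q,u\rangle p_\sigma\Big|+\|u\|_\infty\int|q|^2p_\sigma\le C\,\Xi\log^2n .$$
Taking the supremum over $\varphi$ and then the expectation proves the first bound. The second follows from Lemma 2(b). ∎

## 5 Homotopy and Fresh Noise

Two ways to improve the algorithm are discussed in [BMR20]: annealing the noise level, and lowering the variance of the score estimate. Annealing supplies a good initial law for the last diffusion but does not change its invariant law. If the last stage is run to equilibrium, Theorem 9 applies as it stands.

Lowering the variance does improve the rate. Substituting $\sigma=(nK)^{-1/(3d)}+n^{-1/(d+4)}$ in Theorem 10 gives the following.

**Corollary 14.** *With $K$ noisy copies of each data point and this noise level, for large $n$,*
$$\mathbb E\,\mathcal W_1(\widehat\pi,p)\le C\big((nK)^{-2/(3d)}+n^{-2/(d+4)}\big)\log^2n .$$

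For $d\ge5$ and $K\ge n^{1/2+\epsilon}$, with $\epsilon>0$ fixed, this is $o(n^{-1/d})$. Together with Theorem 9, it shows that redrawing the noise changes the exponent of the statistical rate, even though no new data are used.

## 6 Conclusion and Further Directions

For the Lipschitz class, the guarantee of [BMR20] can be improved to $n^{-2/(3d)}$ in $\mathcal W_1$, up to a logarithm, and no further for any target.

Three questions remain. First, our lower bound holds in $\mathcal W_2$, but we have proved the upper bound only in $\mathcal W_1$. Second, the lower bound is for $K=1$. We do not know whether Corollary 14 is sharp for larger $K$. Its limiting rate $n^{-2/(d+4)}$ is still slower than the minimax rate $n^{-3/(d+4)}$ for twice differentiable densities on a cube [NWB22]. Third, Theorem 9 concerns the invariant law and the full Lipschitz class with $L$ fixed. It does not cover early stopping of the diffusion, a constant $L$ that grows with $n$, or smaller classes such as neural networks.

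## A Smoothing and Empirical Processes

*Proof of Lemma 2.* The score vanishes at a maximizer of $p$, which must lie in $B_{\sqrt{b/m}}$. Hence $|s(0)|\le C$. Integrating $s$ along rays and normalizing gives $ce^{-C|x|^2}\le p\le Ce^{-c|x|^2}$. Bounds of this form persist under convolution for $\sigma\le1$.

Choose $\sigma_0$ with $\sigma_0^2L_0\le1/2$ and $L_1:=L_0/(1-\sigma_0^2L_0)<L$. Given $Y=y$, the negative log-density of $X$ has Hessian between $(\sigma^{-2}-L_0)I_d$ and $(\sigma^{-2}+L_0)I_d$. By the Brascamp–Lieb and Cramér–Rao inequalities, its covariance $\Sigma(y)$ has eigenvalues between $(\sigma^{-2}+L_0)^{-1}$ and $(\sigma^{-2}-L_0)^{-1}$. Differentiating the convolution gives
$$s_\sigma(y)=\frac{\mathbb E[X|Y=y]-y}{\sigma^2}=\mathbb E[s(X)|Y=y],\qquad\nabla s_\sigma=\sigma^{-4}\Sigma-\sigma^{-2}I_d .$$
So $s_\sigma$ is $L_1$-Lipschitz, and $|s_\sigma-s|\le L_0(\sigma^2|s_\sigma|+\sigma\sqrt{2d})$. This implies $|s_\sigma(y)-s(y)|\le C\sigma(1+|y|)$, and (a) follows after decreasing $\sigma_0$.

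For (b), let $\varphi$ be $1$-Lipschitz. The heat equation gives
$$\frac{d}{dt}\int\varphi\,p_{\sqrt t}=-\frac12\int\langle\nabla\varphi,s_{\sqrt t}\rangle\,p_{\sqrt t},$$
which is bounded by (a). Now integrate over $t\in[0,\sigma^2]$.

For (c), note that $Z=(X-\mathbb E[X|Y])/\sigma^2$, which gives the first two claims. Given $Y$, the vector $z=\sigma Z$ has a centred density $e^{-V}$ with $\|\nabla^2V-I_d\|\le\sigma^2L_0$. The field $\nabla V(z)-z$ has mean zero and is $\sigma^2L_0$-Lipschitz, so its second moment is at most $2d\sigma^4L_0^2$. This second moment is the Fisher information relative to $N(0,I_d)$. By the Gaussian log-Sobolev and Talagrand inequalities [BGL14], it bounds the squared $\mathcal W_2$ distance to $N(0,I_d)$. An optimal coupling for each value of $Y$, divided by $\sigma$, gives $\zeta$. ∎

*Proof of Lemma 4.* We use the dyadic argument of [Dud69]. Let $A$ be either the constant $1$ (with $a=1$, $R=0$) or a coordinate of $\nu\mathbf 1_{|Y|\ge R}$. It suffices to bound $\mathbb E\sup_{v\in\mathcal V}|(P_n-\mathbb E)[Av(Y)]|$.

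Tile $\mathbb R^d$ by unit cubes $Q$ with centres $x_Q$. On $Q$, each $v\in\mathcal V$ has supremum and Lipschitz constant at most $M_Q=C(1+|x_Q|)^2$. Moreover,
$$a_Q:=\mathbb E[A^2\mathbf 1_{Y\in Q}]^{1/2}\le Ca\,e^{-cR^2}e^{-c|x_Q|^2}.$$
For a dyadic subcube $I$ of side $2^{-j}$, the variance of $P_n[A\mathbf 1_{Y\in I}]$ is at most $\rho_j\,\mathbb E[A^2\mathbf 1_{Y\in I}]/n$, where $\rho_j=1$ if $K=1$. For general $K$ we may take $\rho_j=K^{-1}+\min\{1,(2^j\sigma)^{-d}\}$. This follows by conditioning on $X$ and using
$$\mathbb E[A\mathbf 1_{Y\in I}|X]^2\le\mathbb E[A^2\mathbf 1_{Y\in I}|X]\;\mathbb P(Y\in I|X).$$

Let $v_j$ replace $v$ on each such $I$ by its value at the centre. On $Q$, write $v=v_0+\sum_{j=1}^J(v_j-v_{j-1})+(v-v_J)$. The term of level $j$ is constant on each of $2^{jd}$ subcubes and is bounded by $CM_Q2^{-j}$. By Cauchy–Schwarz over the subcubes, $Q$ contributes at most
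$$CM_Qa_Q\Big(2^{-J}+\sum_{j=0}^J2^{j(d/2-1)}\sqrt{\rho_j/n}\Big).$$
Take $2^J\asymp(nK)^{1/d}$. Since $d\ge3$, summing the geometric series bounds the bracket by $Ch$. Summing over $Q$ completes the proof. ∎

*The spanning tree.* Among $j\geq 2$ points of a unit cube, two are within $Cj^{-1/d}$ of each other. Joining them, discarding one and repeating, we connect the $n_Q$ sample points in $Q$ with total length at most $Cn_Q^{1-1/d}$. Next, join one point of each occupied cube to the sample point nearest the origin. The resulting connected graph has length at most $C\sum_Q(1+|x_Q|)n_Q^{1-1/d}$. By Jensen's inequality and Lemma 2(a), its expectation is at most $Cn^{1-1/d}=Cnh$.

## B Proving Lemma 6 and Proposition 8

*Proof of Lemma 6.* Recall that $h^d=1/n$, and that $|P_nv-\int v\,p_\sigma|\le C_1h\operatorname{Lip}(v)$ on a regular design.

*Step 1: many cells are occupied.* Fix $\rho$ such that $\langle s_\sigma(x),x\rangle\le-2\rho$ whenever $|x|=\rho$. Let $g\in\mathcal F$ satisfy $\|g-s_\sigma\|_n\le\delta$. Then $\int|g-s_\sigma|p_\sigma\le\delta+Ch$. If $|g-s_\sigma|$ exceeded $1$ at a point of $B_\rho$, it would exceed $1/2$ on a ball of radius $1/(4L)$. This is impossible for small $\delta$ and large $n$.

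Consequently, for $|y|\le1$ we have $\langle g(x)-y,x\rangle\le0$ on the boundary of $B_\rho$. By Brouwer's theorem, $g-y$ has a zero in $B_\rho$. Thus $g(B_\rho)\supseteq B_1$.

The distance to the design is $1$-Lipschitz and has empirical mean zero, so its Lebesgue integral over $B_\rho$ is at most $Ch$. The part of $B_\rho$ where this distance exceeds $Mh$ has volume at most $C/M$, and its image under $g$ has volume at most $CL^d/M$. For a large constant $M$, at least half of $B_1$ therefore lies within $LMh$ of the points $g(Y_i)$. By comparing volumes, these points occupy at least $c_0n$ cells of any translate of the grid of side $h$, for a constant $c_0\in(0,1]$.

*Step 2: the noise does not cancel.* A map $g\in\mathcal F$ and a translate of the grid partition $\{1,\dots,n\}$ according to the cell containing $g(Y_i)$. The partition is determined by the differences of the integer cell labels along the edges of the spanning tree. An edge of length $\ell$ allows at most $(2L\ell/h+3)^d$ differences. So the number of partitions that can arise is at most
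$$3^{dn}\exp\Big(dL\sum_{\text{edges}}\ell/h\Big)\le e^{Cn}.$$

For a fixed partition, the sums of $\zeta_i$ over the blocks are independent Gaussian vectors with covariance at least $\sigma^{-2}I_d$. Call a block *small* if its sum has norm at most $\gamma/\sigma$. Each block is small with probability at most $\gamma$. The probability of at least $c_0n/4$ small blocks is then at most $2^n\gamma^{c_0n/4}$. Choose $\gamma$ to be a sufficiently small constant. With probability at least $1-e^{-n}$, every possible partition has fewer than $c_0n/4$ small blocks. We work on this event.

*Step 3: construction of $\phi$.* Let $\beta=c_0/(4d)$, and let $g$ be as in Step 1. Under a uniformly random translate of the grid, each $g(Y_i)$ lies within $\beta h$ of a cell boundary with probability at most $2d\beta$. Fix a translate for which at most $c_0n/2$ points do so. Call an occupied cell *clean* if it contains none of these points. There are at least $c_0n/2$ clean cells, and at least $c_0n/4$ of them are not small.

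For each clean cell $I$ that is not small, let $\zeta_I$ be the sum of the $\zeta_i$ with $g(Y_i)\in I$, and set
$$\phi(y)=\frac{\zeta_I}{|\zeta_I|}\min\{\operatorname{dist}(y,\partial I),\beta h\},\qquad y\in I.$$
Set $\phi=0$ elsewhere. This map is $1$-Lipschitz on each cell and vanishes on all cell boundaries, so it is $1$-Lipschitz. Finally,
$$\langle\zeta,\phi\circ g\rangle_n=\frac{\beta h}n\sum_I|\zeta_I|\ge\frac{\beta c_0\gamma}4\,w .\qquad∎$$

*Proof of Proposition 8.* Let $t=s_\sigma+\nabla\psi=(1-\chi(U))s_\sigma$. Then $\|\nabla t\|\le L_1+|\chi'(U)||s_\sigma|^2\le L$, so $t\in\mathcal F$. By taking $H$ large, we can make $t$ vanish on any given ball, uniformly in $\sigma$.

Half the squared distance to a closed convex set is convex, and its gradient is the residual of the projection. The projection of $s_\sigma+Z-\bar Z$ is $\widehat f-\bar Z$. Hence
$$\Gamma_Z(t)-\Gamma_Z(s_\sigma)\le\langle q-Z,\nabla\psi\rangle_n .$$
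By (3), $|\Gamma_Z-\Gamma_\zeta|\le CS(Z')$ on $\mathcal F$. Taking conditional expectations gives
$$\mathbb E_Y\langle q,\nabla\psi\rangle_n\ge\mathbb E_Y\Gamma_\zeta(t)-\mathbb E_Y\Gamma_\zeta(s_\sigma)-Ch .$$
By Proposition 7, it remains to prove
$$\mathbb E_Y\Gamma_\zeta(t)\ge\mathbb E_Y\Gamma_\zeta(0)-\tfrac12c_1\bar w . \tag{6}$$
Let $f$ attain $\Gamma_\zeta(0)$. Since $P_nf=0$, we have $|f(x)|\le L|x|+C_3$. Neither $C_3$ nor the constants below depend on $R$ or $H$.

*The case $w\le1$.* Choose a radial cutoff $\omega$ with values in $[0,1]$, equal to $1$ on $B_R$ and to $0$ outside some $B_{R'}$, such that $(L|x|+C_3)|\nabla\omega|\le L/R$. This is possible because $\int^\infty dr/(Lr+C_3)$ diverges. Then $v=(1-1/R)\,\omega f$ is $L$-Lipschitz and $|v|\le|f|$.

Take $H$ so large that $t=0$ on $B_{R'}$. Then $t+v\in\mathcal F$, and
$$\Gamma_\zeta(t)\ge\Gamma_\zeta(0)-\langle\zeta-\bar\zeta,f-v\rangle_n .$$
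Write $f-v=f/R+(1-1/R)(1-\omega)f$. The field $(1-\omega)f$ is $2L$-Lipschitz and vanishes on $B_R$. Therefore
$$|\langle\zeta-\bar\zeta,f-v\rangle_n|\le CS(\zeta)/R+2L\,S(\zeta\mathbf 1_{|Y|\ge R})+C|\bar\zeta| .$$
The conditional mean of the right side is at most $C(1/R+e^{-cR^2}+n^{1/d-1/2})\,w$. This proves (6) for large $R$ and $n$.

*The case $w>1$.* Using $f$ itself as a competitor, we get
$$\Gamma_\zeta(t)\ge\Gamma_\zeta(0)-\langle\zeta-\bar\zeta,t\rangle_n+\langle f,t\rangle_n-\tfrac12\|t\|_n^2 .$$
The values $f(Y_i)$ are odd functions of $\zeta$, so both middle terms have conditional mean zero. Since $t$ vanishes on $B_R$,
$$\|t\|_n^2\le L^2P_n(|Y|-R)_+^2\le Ce^{-cR^2}+Ch .$$
Again (6) holds for large $R$ and $n$. ∎

## C Auxiliary Lemmata

*Proof of Lemma 12.* The density $p$ is bounded, Lipschitz and $C^3$. As $\sigma\to0$, therefore, $p_\sigma\to p$ uniformly and in $C^3$ on compact sets, and $(p_\sigma-p)/\sigma^2\to\Delta p/2$ uniformly on compact sets. For fixed $H$, this gives the second and third claims.

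Next, $p_\sigma\mathcal L_{s_\sigma}\psi=-\operatorname{div}(\chi(U)\nabla p_\sigma)$, which integrates to zero. Thus $T(s_\sigma)=\int\mathcal L_{s_\sigma}\psi\,(p-p_\sigma)$. With $U_0=\log(\max p/p)$, we obtain
$$\lim_{\sigma\to0}\frac{2\,T(s_\sigma)}{\sigma^2}=\int\chi(U_0)\frac{(\Delta p)^2}p-\int\chi'(U_0)\,|s|^2\,\Delta p .$$
We have $|\Delta p|\le C(1+|x|^2)p$ and $|\chi'(U_0)||s|^2\le L\,\mathbf 1_{U_0\ge H}$. As $H\to\infty$, the second integral tends to zero and the first tends to $\int(\Delta p)^2/p$. This limit is positive, because $\int|x|^2\Delta p=2d$. Fix $H$ large and then $\sigma_1$ small. ∎

*Proof of Lemma 13.* Assume $\varphi(0)=0$, and let $\mathsf P_t$ be the semigroup of the diffusion. We have $\mathcal L_F|x|^2\le2d+2\Lambda-2|x|^2/\Lambda$. On each ball, the time-one transition density is bounded below by a constant depending only on the ball, $d$ and $\Lambda$. This is the local Gaussian lower bound for bounded drifts [Aro68].

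Harris's theorem [HM11] states that such a Lyapunov inequality and minorization give exponential convergence in the weighted supremum norm, with constants depending only on the constants in these two conditions. Here it yields
$$\Big|\mathsf P_t\varphi(x)-\int\varphi\,d\pi\Big|\le Ce^{-ct}(1+|x|^2).$$
Hence $\Psi=-\int_0^\infty(\mathsf P_t\varphi-\int\varphi\,d\pi)\,dt$ solves the Poisson equation and satisfies $|\Psi|\le C(1+|x|^2)$. It is $C^2$ by elliptic regularity, since $F$ and $\varphi$ are Lipschitz.

Rescale the ball of radius $r=(1+|x|)^{-1}$ about $x$ to the unit ball. The rescaled drift and right-hand side are bounded and Lipschitz, with constants depending only on $d$ and $\Lambda$. The interior Schauder estimate [GT01, Chapter 6] gives
$$r|\nabla\Psi(x)|+r^2|\nabla^2\Psi(x)|\le C(1+|x|^2),$$
which is the stated bound. ∎
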